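# Linear Stationary Methods That Attain the Chebyshev Error Constant

Claude

*Autonomous unpublished manuscript*

## Abstract

When the eigenvalues of the basic iteration matrix lie in a real interval to the left of 1, the optimum stationary second-degree method has the same convergence factor $q$ as the Chebyshev semi-iterative method. Its virtual spectral radius after $n$ steps is nevertheless larger by a factor of order $n$. We give a stationary third-degree method whose virtual spectral radius is exactly $2q^n+q^{2n}$, so that its ratio to the Chebyshev value tends to one. Among stationary methods with scalar coefficients and one matrix–vector product per step, no method of lower degree has this property, and no method of any degree can remove the term of order $q^{2n}$. We determine the best constants for every degree and every number of starting steps.

## 1 Introduction

We study stationary iterations of arbitrary degree for a real nonsingular system $Au=b$. They are built from a basic method $u\mapsto Gu+k$, where $G$ is real, $I-G$ is nonsingular and $k=(I-G)A^{-1}b$. Except in Theorem 3, the eigenvalues $\mu$ of $G$ are assumed to lie in an interval $[\alpha,\beta]$ with $\alpha<\beta<1$. Put

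$$
\bar\gamma=\frac{2}{2-\alpha-\beta},\qquad
\sigma=\frac{\beta-\alpha}{2-\alpha-\beta},\qquad
\omega_b=\frac{2}{1+\sqrt{1-\sigma^2}},\qquad
q=\sqrt{\omega_b-1},
$$

and let $\hat G=\bar\gamma G+(1-\bar\gamma)I$ and $\hat k=\bar\gamma k$.

For each method considered, the error after $n$ steps is $P_n(G)$ times the initial error, where $P_n$ is a polynomial. We measure it by the **virtual spectral radius**

$$
M_n=\max_{\alpha\le\mu\le\beta}|P_n(\mu)|.
$$

This is the worst-case error reduction in the Euclidean norm over symmetric $G$ with eigenvalues in $[\alpha,\beta]$.

Young and Kincaid [15] proved that, for their stationary second-degree methods, $\limsup M_n^{1/n}$ is the largest root radius of the characteristic equation, whatever the first step. They deduced that its least value is $q$. This value is attained by

$$
u^{(n+1)}=\omega(\hat Gu^{(n)}+\hat k)+(1-\omega)u^{(n-1)} \tag{1}
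$$

with $\omega=\omega_b$, which is also known as Polyak's heavy-ball method [12].

The $n$th root conceals an unbounded loss. The Chebyshev semi-iterative method, which uses (1) with a different $\omega$ at every step, has the least possible virtual spectral radius,

$$
E_n=\frac{2q^n}{1+q^{2n}}.
$$

The stationary method with first step $u^{(1)}=\hat Gu^{(0)}+\hat k$ has

$$
M_n=\bigl(1+n\sqrt{1-\sigma^2}\bigr)q^n \tag{2}
$$

(see Golub and Varga [5] and Young [14]).

Stationary methods of higher degree were analyzed by Niethammer and Varga [10], Eiermann, Niethammer and Varga [4], and Gutknecht [6]. Ugrinovskii, Petersen and Shames [13] used Nevanlinna–Pick interpolation to show that they cannot improve the factor $q$, even in a fixed dimension. Lemma 2 below is the equality case of this kind of argument. Hagedorn and Jarre [7] gave explicit iteration counts for the heavy-ball method, and Danilova and Malinovsky [3] bounded its transient growth under averaging. Both use parameters with a convergence factor larger than $q$. Pasechnyuk-Vilensky and Takáč [11] study recurrences that produce the Chebyshev polynomial at a prescribed step, with coefficients that depend on the step.

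We show that constant coefficients suffice to remove the loss. Starting from $v^{(-1)}=v^{(0)}=u^{(0)}$, compute for $n\ge0$

$$
\begin{cases}
v^{(n+1)}=\omega_b(\hat Gv^{(n)}+\hat k)+(1-\omega_b)v^{(n-1)},\\[2pt]
u^{(n+1)}=v^{(n+1)}+(\omega_b-1)\,(u^{(n)}-v^{(n-1)}).
\end{cases} \tag{3}
$$

This needs one more vector than (1) and no further product with $G$. The iterates $u^{(n)}$ form a stationary third-degree method, and

$$
M_n=2q^n+q^{2n}\qquad(n\ge1). \tag{4}
$$

Hence $M_n/E_n\to1$. For every tolerance at most $1-q$, method (3) needs at most one step more than the Chebyshev method to bring $M_n$ within that tolerance.

The polynomials of (3) are Chebyshev polynomials shifted by a constant. Faber polynomials shifted in this way were used to bound GMRES residuals by Beckermann, Goreinov and Tyrtyshnikov [2] and by Beckermann [1]. To our knowledge, their generation by a stationary method and the optimality results below are new.

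Theorem 1 extends the theorem of Young and Kincaid to every degree and every start, and sharpens it from the $n$th root to the constant in front of $q^n$. Theorem 2 then gives the following exact optima for stationary methods with $m$ starting steps, as defined in Section 2.

| Degree | Starting steps | Best possible behavior of $M_n$ |
|---|---|---|
| $2$ | $m=1$ | $M_n/q^n$ is always unbounded |
| $2$ | $m\ge2$ | $\bigl(2/(1-q^{2m-2})+o(1)\bigr)\,q^n$ |
| $\ell\ge3$ | $m\ge\ell-1$ | $2q^n+\bigl(E_{m-2}+o(1)\bigr)\,q^{2n}$ |

## 2 Convergence Analysis

Let $\ell\ge2$ and $m\ge\ell-1$. A **stationary method of degree $\ell$ with $m$ starting steps** is defined as follows. For $n\le m$, the error polynomial $P_n$ is any real polynomial of degree at most $n$ with $P_n(1)=1$. For $n\ge m$,

$$
u^{(n+1)}=\sum_{j=0}^{\ell-1}\bigl\{\rho_j(Gu^{(n-j)}+k)+\delta_ju^{(n-j)}\bigr\},
\qquad \sum_{j=0}^{\ell-1}(\rho_j+\delta_j)=1. \tag{5}
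$$

The real numbers $\rho_j,\delta_j$ do not depend on $n$, and some of them may vanish. Each step requires one new product with $G$. The methods of [15] are those with $\ell=2$, $m=1$ and $\rho_1=0$.

We change variables by

$$
x=\frac{2\mu-\alpha-\beta}{\beta-\alpha},\qquad p_n(x)=P_n(\mu),\qquad J(w)=\tfrac12(w+w^{-1}).
$$

Then $[\alpha,\beta]$ becomes $[-1,1]$, the point $\mu=1$ becomes $x_0=1/\sigma=J(q)$, and $\omega_b\hat G$ corresponds to $2qx$. We have $\deg p_n\le n$ and $p_n(x_0)=1$ for all $n$.

Let $T_n$ and $U_n$ be the Chebyshev polynomials of the first and second kinds, with $T_{-n}=T_n$. We use the classical facts

$$
2q^nT_n(x_0)=1+q^{2n},\qquad
\max_{[-1,1]}|h|\ge E_d\,|h(x_0)|\quad\text{if }\deg h\le d. \tag{6}
$$

In particular $E_n=1/T_n(x_0)$ and $M_n\ge E_n$. Define the **convergence factor** and the **error constant** by

$$
\mathcal S=\limsup_{n\to\infty}M_n^{1/n},\qquad
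\mathcal C=\limsup_{n\to\infty}q^{-n}M_n .
$$

By (6), $\mathcal S\ge q$ and $\mathcal C\ge2$.

Now let

$$
F(w,x)=\sum_{n\ge0}q^{-n}p_n(x)w^n,\qquad
\Delta(w,x)=1-\sum_{j=0}^{\ell-1}(\rho_j\mu+\delta_j)(w/q)^{j+1}.
$$

By (5), $H=\Delta F$ is a polynomial of degree at most $m$ in $w$. Since $\Delta$ is affine in $x$, it factors as $D(w)\Lambda(w,x)$, where

$$
\Lambda(w,x)=B_0(w)-xB_1(w),\qquad D(0)=B_0(0)=1,\qquad B_1(0)=0,
$$

and $B_0,B_1$ are coprime. We cancel the greatest common divisor of $D$ and $H$, normalized to be 1 at $w=0$, and keep the same letters. Thus

$$
F=\frac{H(w,x)}{D(w)\Lambda(w,x)},\qquad \deg_wH\le m,\qquad \deg D+\deg_w\Lambda\le\ell. \tag{7}
$$

All these polynomials are real, and $\Lambda$ does not depend on the start.

Call a power series in $w$ **triangular** if the coefficient of $w^j$ is a polynomial in $x$ of degree at most $j$. Products of triangular series are triangular, so $H=D\Lambda F$ is triangular. Consequently $H(w,J(w))$ is a polynomial in $w$ of degree at most $2m$.

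Call the method **degenerate** if $\Lambda$ divides $H$. In that case (7) shows that the $p_n$ have bounded degree, and by (6) $M_n$ does not tend to zero. For a nondegenerate method $B_1\not\equiv0$. Then $\Lambda$ is irreducible in $\mathbb C[w,x]$, because it has degree one in $x$ and coprime coefficients.

The root radius of a polynomial is the largest modulus of its zeros. Let $R$ be the maximum over $-1\le x\le1$ of the root radius of the monic polynomial $\lambda^\ell\Lambda(q/\lambda,x)$. Let $R_0$ be the root radius of $\lambda^\ell D(q/\lambda)$.

## 3 Basic Theorem

**Theorem 1.** *Consider a nondegenerate stationary method of degree $\ell$ with $m$ starting steps.*

*(a) We have $\mathcal S=\max(R,R_0)$.*

*(b) If $\mathcal S=q$, then $\Lambda=1-2xw+w^2$. The rational function*

$$
g(w)=\frac{2H(w,J(w))}{(1-w^2)D(w)}
$$

*is analytic for $|w|<1$ and satisfies $g(q)=2$, and*

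$$
\liminf_{n\to\infty}q^{-n}M_n\ \ge\ \|g\|:=\sup_{|w|<1}|g(w)|. \tag{8}
$$

*If in addition $D$ has no zero on the unit circle, as is always the case for $\ell=2$, then*

$$
\lim_{n\to\infty}q^{-n}M_n=\|g\|\in[2,\infty]. \tag{9}
$$

*(c) If $\mathcal C=2$, then $\ell\ge3$, and $p_n-2q^nT_n$ has degree at most $m-2$ for every $n$. Moreover, for $n>\pi(m-2)$,*

$$
M_n\ge2q^n+\Bigl(1-\frac{\pi(m-2)}{n}\Bigr)E_{m-2}\,q^{2n}. \tag{10}
$$

For the methods of [15] with $\rho_0\ne0$, the coefficient of $x$ in $\Delta$ is a nonzero multiple of $w$, so $D=1$. These methods are nondegenerate, since otherwise $m=1$ would force $H=\Lambda$ and $p_1=0$. For them, part (a) is Theorem 1 of [15].

**Proof.** We establish four lemmas.

**Lemma 1.** *We have $\mathcal S=\max(R,R_0)$.*

**Proof.** Let $\tau>0$ satisfy $\tau\max(R,R_0)<q$. The denominator in (7) does not vanish for $|w|\le\tau$ and $-1\le x\le1$. Cauchy's estimate gives $M_n=O((q/\tau)^n)$, and hence $\mathcal S\le\max(R,R_0)$.

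Since $\Lambda$ is irreducible and does not divide $H$, the two polynomials have only finitely many common zeros. At each zero $w_0$ of $D$, the polynomial $H(w_0,\cdot)$ is not identically zero. So, for all but finitely many $x\in[-1,1]$, every zero $w_0$ of $D(\cdot)\Lambda(\cdot,x)$ is a pole of $F(\cdot,x)$. For such $x$,

$$
\mathcal S\ge\limsup_{n\to\infty}|p_n(x)|^{1/n}\ge q/|w_0|.
$$

The root radius is continuous in $x$, so $\mathcal S\ge\max(R,R_0)$. ∎

**Lemma 2.** *If $\mathcal S=q$, then $\Lambda=1-2xw+w^2$, the function $g$ is analytic for $|w|<1$, and $g(q)=2$. If also $D(1/q)\ne0$, then $g(1/q)=0$.*

**Proof.** Let $s_n(x)$ be the coefficient of $w^n$ in $\Lambda F=H/D$. The right side shows that $\deg s_n\le m$. The left side shows that, for $n\ge\ell$, the polynomial $q^ns_n$ is a fixed linear combination of $p_{n-j}$ and $xp_{n-j}$ with $0\le j\le\ell$. Thus $q^ns_n\to0$ uniformly on $[-1,1]$, and by (6) also at $x_0$. But $q^ns_n(x_0)=\Lambda(q,x_0)$ for $n\ge\ell$. Therefore $\Lambda(q,x_0)=0$.

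By Lemma 1, $R\le q$. Hence $\varphi=B_0/B_1$ maps the open unit disc into the complement of $[-1,1]$ in the extended plane. It satisfies $\varphi(0)=\infty$ and $\varphi(q)=x_0$. The function $J$ maps the disc conformally onto this complement. So $J^{-1}\circ\varphi$ maps the disc into itself and fixes $0$ and $q$. Schwarz's lemma gives $\varphi=J$, whence $B_0=1+w^2$ and $B_1=2w$.

Since $R_0\le q$, the polynomial $D$ has no zero in the open disc, and $g$ is analytic there. Finally, $F(w,x_0)=1/(1-w/q)$ and $\Lambda(w,x_0)=(1-w/q)(1-qw)$. Therefore

$$
H(w,x_0)=(1-qw)D(w).
$$

Both assertions about the values of $g$ now follow from $J(q)=J(1/q)=x_0$. ∎

By (7) and Lemma 2, $\mathcal S=q$ implies $\deg D\le\ell-2$. In particular $D=1$ when $\ell=2$.

**Lemma 3.** *If $\mathcal S=q$, then (8) holds. If also $D$ has no zero on the unit circle, then (9) holds.*

**Proof.** Call $\theta\in(0,\pi)$ admissible if $D(\zeta)\ne0$, where $\zeta=e^{i\theta}$. For such $\theta$, separating the poles at $\zeta$ and $\bar\zeta$ gives

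$$
F(w,\cos\theta)=\frac{g(\zeta)/2}{1-w/\zeta}+\frac{g(\bar\zeta)/2}{1-w/\bar\zeta}+\frac{L_\theta(w)}{D(w)}. \tag{11}
$$

Here $L_\theta$ is a real polynomial of degree at most $m$ whose coefficients are continuous at admissible $\theta$. Comparing coefficients of $w^n$, we obtain

$$
q^{-n}p_n(\cos\theta)=\operatorname{Re}\bigl(g(e^{i\theta})e^{-in\theta}\bigr)+e_n(\theta). \tag{12}
$$

All the functions $e_n$ lie in one finite-dimensional space, namely the span of the coefficients of $L_\theta$.

To prove (8), we may assume that its left side is a finite number $c$, and pass to a subsequence along which $q^{-n}M_n\to c$. Fix an admissible $\theta_0$ and a compact interval of admissible points with $\theta_0$ in its interior. By (12), the $e_n$ are uniformly bounded on this interval. A bounded subset of a finite-dimensional space of continuous functions is equicontinuous, so the $e_n$ are equicontinuous there.

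Choose $\theta_n$ with $|\theta_n-\theta_0|\le\pi/n$ such that $g(e^{i\theta_0})e^{-in\theta_n}$ is real and its product with $e_n(\theta_0)$ is nonnegative. Then

$$
q^{-n}|p_n(\cos\theta_n)|=|g(e^{i\theta_0})|+|e_n(\theta_0)|+o(1).
$$

Thus $|g(e^{i\theta_0})|\le c$. By conjugate symmetry, $|g|\le c$ at all but finitely many points of the unit circle. The rational function $g$ therefore has no pole on the circle, and the maximum principle gives (8).

Now suppose that $D$ has no zero on the circle. Choose $\tau>1$ such that $D\ne0$ for $|w|\le\tau$. Then

$$
e_n(\theta)=\frac1{2\pi i}\oint_{|w|=\tau}F(w,\cos\theta)\,w^{-n-1}\,dw,
$$

because the first two terms of (11) contribute nothing, as one sees by enlarging their contour. On $|w|=\tau$ we have $|\Lambda|\ge(\tau-1)^2$. So $e_n=O(\tau^{-n})$ uniformly for $0<\theta<\pi$. By (12) and continuity at the endpoints, $q^{-n}M_n\le\|g\|+O(\tau^{-n})$. Together with (8), this gives (9). ∎

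**Lemma 4.** *If $\mathcal C=2$, then the conclusions of part (c) hold.*

**Proof.** We have $\mathcal S=q$. Lemmas 2 and 3 give $\|g\|\le2=g(q)$, so $g\equiv2$ by the maximum principle. Since $2-2wJ(w)=1-w^2$, the polynomial $H-(2-2xw)D$ vanishes on the curve $x=J(w)$. As $\Lambda$ is irreducible, there is a polynomial $L$ with

$$
H-(2-2xw)D=\Lambda L.
$$

From $\deg_wH\le m$ and $\deg D\le\ell-2\le m-1$, we get $\deg_wL\le m-2$.

Put $h_n=p_n-2q^nT_n$. By (6), $h_n(x_0)=-q^{2n}$. The generating function $\sum_{n\ge0}2T_n(x)w^n=(2-2xw)/\Lambda$ gives

$$
\sum_{n\ge0}q^{-n}h_n(x)w^n=\frac{L(w,x)}{D(w)}. \tag{13}
$$

No $h_n$ is the zero polynomial, so $D$ is not constant and $\ell\ge3$. The series in (13) is triangular, and hence so is $L$. Therefore $\deg_xL\le m-2$, and (13) shows that $\deg h_n\le m-2$ for every $n$.

Let $\eta_n=\max_{[-1,1]}|h_n|$. By (6), $\eta_n\ge E_{m-2}q^{2n}$. Choose $\theta_0$ and $s\in\{1,-1\}$ with $h_n(\cos\theta_0)=s\eta_n$. Then choose a real $\theta$ with $|\theta-\theta_0|\le\pi/n$ and $\cos n\theta=s$. By Bernstein's inequality, the derivative of the trigonometric polynomial $h_n(\cos\theta)$ has modulus at most $(m-2)\eta_n$. Hence

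$$
M_n\ge s\,p_n(\cos\theta)\ge2q^n+\bigl(1-\pi(m-2)/n\bigr)\eta_n,
$$

and (10) follows. ∎

Lemmas 1–4 prove Theorem 1. ∎

## 4 Determination of the Optimum Methods

By Theorem 1, a small error constant requires $g$ to be close to the constant 2. For a second-degree method this is obstructed by the condition $g(1/q)=0$ of Lemma 2. The factor $D(w)=1-qw$, which adds the characteristic root $q^2$, removes that condition.

**Theorem 2.**

*(a) Every stationary second-degree method with one starting step has $\mathcal C=\infty$. With $m\ge2$ starting steps,*

$$
\min\mathcal C=\frac{2}{1-q^{2m-2}}.
$$

*The minimum is attained by taking $m-1$ Chebyshev steps, then one step (1) with $\omega=\omega_b/(1-q^{2m-2})$, and thereafter steps (1) with $\omega=\omega_b$. This method has $M_n\le2q^n/(1-q^{2m-2})$ for all $n$.*

*(b) Let $\ell\ge3$ and $m\ge\ell-1$. Over all stationary methods of degree $\ell$ with $m$ starting steps,*

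$$
\min\ \limsup_{n\to\infty}\frac{M_n-2q^n}{q^{2n}}=E_{m-2}.
$$

*The minimum is attained by a third-degree method with $M_n\le2q^n+E_{m-2}q^{2n}$ for all $n$.*

*(c) Method (3) is a stationary third-degree method with two starting steps. Its polynomials are*

$$
p_n=2q^nT_n-q^{2n}, \tag{14}
$$

*and it satisfies (4). Every stationary method with two starting steps and $\mathcal C=2$ has these polynomials.*

**Proof of (a).** Suppose that $\mathcal C<\infty$. Then the method is nondegenerate, $\mathcal S=q$, $D=1$ and $\mathcal C=\|g\|$. The only possible poles of $g$ are $\pm1$, and these are excluded because $\|g\|<\infty$. So $g$ is a polynomial of degree at most $\nu=2m-2$ with

$$
g(q)=2,\qquad g(1/q)=0.
$$

This is impossible for $m=1$.

Let $m\ge2$. We claim that every polynomial $f$ of degree at most $\nu$ satisfies

$$
f(q)-q^\nu f(1/q)=\frac{1+q^\nu}{\nu}\sum_{w^\nu=-1}\frac{1-q^2}{|1-qw|^2}\,f(w). \tag{15}
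$$

On the unit circle, $(1-q^2)/|1-qw|^2=\sum_{t\in\mathbb Z}q^{|t|}w^t$. For $f=w^j$ with $0\le j\le\nu$, the right side of (15) is therefore

$$
(1+q^\nu)\sum_{s\in\mathbb Z}(-1)^sq^{|s\nu-j|}=q^j-q^{\nu-j},
$$

which proves the claim. The weights in (15) are positive, and taking $f=1$ shows that their sum is $1-q^\nu$. Taking $f=g$ gives $2\le(1-q^\nu)\|g\|$. This is the lower bound.

To attain it, let $p_n=T_n/T_n(x_0)$ for $n\le m-1$, and let

$$
p_n=\frac{2q^n}{1-q^{2\nu}}\bigl(T_n-q^\nu T_{n-\nu}\bigr)\qquad(n\ge m-1). \tag{16}
$$

The two definitions agree at $n=m-1$. In (16) we have $|n-\nu|\le n$, so $\deg p_n\le n$. By (6),

$$
p_n(x_0)=\frac{(1+q^{2n})-(q^{2\nu}+q^{2n})}{1-q^{2\nu}}=1.
$$

For $n\ge m$, the Chebyshev recurrence gives $p_{n+1}=2qxp_n-q^2p_{n-1}$, which is (1) with $\omega=\omega_b$. Substituting $T_m=2xT_{m-1}-T_{m-2}$ in (16) gives

$$
p_m=\frac{2qx}{1-q^\nu}\,p_{m-1}+c\,p_{m-2}
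$$

for a constant $c$. Evaluation at $x_0$ shows that $c=1-\omega_b/(1-q^\nu)$. Thus these are the polynomials of the stated method. The bound on $M_n$ follows from (16) for $n\ge m-1$, and from $E_n\le2q^n$ for smaller $n$.

**Proof of (b).** If the upper limit is finite, then $\mathcal C=2$ and the method is nondegenerate. By (10), the upper limit is then at least $E_{m-2}$.

To attain this value, let $p_n=T_n/T_n(x_0)$ for $n<m-2$, and let

$$
p_n=2q^nT_n-q^{2n}E_{m-2}T_{m-2}\qquad(n\ge m-2). \tag{17}
$$

Then $\deg p_n\le n$, $p_n(x_0)=1$ and $M_n\le2q^n+E_{m-2}q^{2n}$.

As sequences in $n$, both terms of (17) satisfy the recurrence with characteristic polynomial $(\lambda-q^2)(\lambda^2-2qx\lambda+q^2)$. Hence, for $n\ge m$,

$$
u^{(n+1)}=\omega_b(\hat Gu^{(n)}+\hat k)-q^2\omega_b(\hat Gu^{(n-1)}+\hat k)+q^2(u^{(n)}-u^{(n-1)})+q^4u^{(n-2)}.
$$

This has the form (5) with degree three. Adding zero coefficients makes it a method of degree $\ell$.

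**Proof of (c).** For $m=2$, formula (17) reduces to (14). We check that (3) generates these polynomials. The error polynomials of $v^{(n)}$ are

$$
V_n=q^n(U_n-qU_{n-1})\qquad(n\ge-1),
$$

where $U_{-1}=0$ and $U_{-2}=-1$. Indeed, these satisfy the first recurrence in (3), and $V_{-1}=V_0=1$. From $U_n-U_{n-2}=2T_n$ we obtain, for $n\ge0$ and $p_n$ given by (14),

$$
V_{n+1}-q^2V_{n-1}=2q^{n+1}(T_{n+1}-qT_n)=p_{n+1}-q^2p_n.
$$

This is the second recurrence in (3), and $p_0=1$. So (3) has the polynomials (14). For $n\ge1$, the maximum of $|p_n|$ on $[-1,1]$ occurs where $T_n=-1$, which gives (4).

Finally, if $m=2$ and $\mathcal C=2$, then $p_n-2q^nT_n$ is constant in $x$ by Theorem 1(c). Its value at $x_0$ is $-q^{2n}$. ∎

## 5 Special Cases

**One starting step.** Consider (1) with $\omega=\omega_b$ and the first step used in [15], for which $p_1=\omega^*\sigma x+1-\omega^*$. Solving the recurrence gives

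$$
q^{-n}p_n=T_n+(p_1/q-x)U_{n-1}.
$$

On $[-1,1]$ we have $|U_{n-1}|\le n$, with equality at both endpoints. Since $p_1/q-x$ is affine, it follows that

$$
\bigl|q^{-n}M_n-n\,c(\omega^*)\bigr|\le1,\qquad
c(\omega^*)=\frac{|\omega^*\sigma-q|+|1-\omega^*|}{q}.
$$

Because $\sigma<1$, the function $c$ has its unique minimum at $\omega^*=1$, where it equals $\sqrt{1-\sigma^2}$. So no first step improves the leading term of (2).

For $\omega^*=\omega_b$ we have $p_n=V_n$ and $M_n=(1+n(1+q))q^n$, attained at $x=-1$. Equation (37) of [15], which has $1-q$ in place of $1+q$, gives the value at $x=1$.

For example, take $q=0.99$ and $n=1000$. The ratio $M_n/E_n$ is about $995.5$ for $\omega^*=\omega_b$, about $5.5$ for $\omega^*=1$, and about $1.00002$ for method (3). In the first steps, on the other hand, (4) can exceed 1 and can be larger than (2). It is always less than 3.

**A prescribed tolerance.** Suppose that $E_n\le\varepsilon\le1-q$, and put $y=q^n$. Then $y\le E_n\le1-q$, so

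$$
(1+qy/2)(1+y^2)=1+y\,(q/2+y+qy^2/2)\le1+y\le2-q.
$$

For method (3), this gives

$$
\frac{M_{n+1}}{E_n}=q(1+qy/2)(1+y^2)\le q(2-q)\le1.
$$

Thus (3) reaches the tolerance $\varepsilon$ at most one step after the Chebyshev method.

**Nonsymmetric $G$.** The construction also applies to certain complex regions, where it bounds the norm of the error operator itself. Let $\Omega$ be a compact convex set with more than one point, symmetric about the real axis, with $1\notin\Omega$. Let $\Psi$ map the unit disc conformally onto the complement of $\Omega$ in the extended plane, normalized by $\Psi(0)=\infty$ and $\Psi(q)=1$ with $0<q<1$. For $\Omega=[\alpha,\beta]$, this $q$ is the one used above.

The Faber polynomials $\Phi_n$, of degree $n$, are defined by

$$
\mathcal F(w,\mu)=\frac{-w\Psi'(w)}{\Psi(w)-\mu}=\sum_{n\ge0}\Phi_n(\mu)w^n.
$$

We use two published results for convex $\Omega$ and $n\ge1$.

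- If $\Omega$ contains the field of values of $G$, then $\|\Phi_n(G)\|_2\le2$ (Beckermann [1]).
- The function $\Phi_n(\Psi(w))-w^{-n}$, which is analytic in the disc and vanishes at $0$, has modulus at most 1 there (Kövari and Pommerenke [8]).

**Theorem 3.** *Suppose that $\Psi$ is rational, as it is for an ellipse. Then the polynomials*

$$
P_n(\mu)=1+q^n\bigl(\Phi_n(\mu)-\Phi_n(1)\bigr)
$$

*are generated by a stationary method (5) of finite degree. If $\Omega$ contains the field of values of $G$, then $\|P_n(G)\|_2\le(2+q)q^n$ for $n\ge1$.*

The estimate is the GMRES bound of [1], which builds on [2]. Recurrences for the $\Phi_n$ themselves are given by Liesen [9]. What is added here is that a stationary iteration achieves this bound.

**Proof.** By symmetry, $\Psi$ has real coefficients. Write $\Psi=B_0/B_1$ in lowest terms, with $B_0(0)=1$, $B_1=wB_2$ and $B_2(0)\ne0$. Then

$$
\mathcal F(w,\mu)=\frac{B_0B_1'-B_0'B_1}{B_2\,(B_0-\mu B_1)},\qquad
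\sum_{n\ge0}q^{-n}P_n(\mu)w^n=\mathcal F(w,\mu)-\mathcal F(w,1)+\frac1{1-w/q}.
$$

The poles of the last two terms at $w=q$ cancel. Hence the series becomes a polynomial when multiplied by the polynomial

$$
\Delta(w,\mu)=\frac{B_2(w)}{B_2(0)}\cdot\frac{B_0(w)-B_1(w)}{1-w/q}\cdot\bigl(B_0(w)-\mu B_1(w)\bigr).
$$

This $\Delta$ is affine in $\mu$ and satisfies $\Delta(0,\mu)=1$ and $\Delta(q,1)=0$. It therefore defines a recurrence (5), which the $P_n$ satisfy for all large $n$. Also $\deg P_n\le n$ and $P_n(1)=1$, so the earlier $P_n$ are admissible starting steps.

Schwarz's lemma, applied to the function in the second cited result, gives $|\Phi_n(1)-q^{-n}|\le q$. With the first cited result,

$$
\|P_n(G)\|_2\le q^n\|\Phi_n(G)\|_2+|1-q^n\Phi_n(1)|\le(2+q)q^n.\qquad∎
$$
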